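# The Sample Size Required by Data-Driven Modified Histograms in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet and Rouvière built modified histograms on $\mathbb R^d$ whose axes join $d+1$ points of a pilot sample of size $n_0$ and whose cells are filled with $n$ further observations. We show how far tuning can improve these estimates. For $d\ge3$ and $n,n_0\le e^{d^2}$, their information divergence error is, with high probability, at least a constant times $d\,(nn_0^2)^{-2/d}$. This holds simultaneously for all choices of the points, the product reference density and the numbers of cells, and requires no smoothness. The constant depends on the unknown density through one affine invariant, which is bounded in all dimensions for normal laws, symmetric Laplace laws and laws with a fixed Gaussian envelope. For normal data, cross-validation attains the bound in this range once $n,n_0\ge C^d$. The sample size required for a fixed accuracy is then $(\Theta(d))^{d/6}$. Every log-concave density requires exponentially many observations, whereas polynomially many suffice for some heavy-tailed product densities.

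## 1 Introduction

Let $f$ be an unknown density on $\mathbb R^d$ from which independent observations are drawn. We measure the error of an estimate $q$ by the information divergence
$$D(f,q)=\int f\log\frac fq .$$
The modified histograms of Barron (1988) and Barron, Györfi and van der Meulen (1992) were designed for this loss. Berlinet and Rouvière (2005) made them affine equivariant by means of the coordinate system of Chaudhuri and Sengupta (1993). Their construction has four steps.

- Divide the data into a pilot sample $X_1,\dots,X_{n_0}$, with $n_0>d+1$, and a main sample $X_1^\star,\dots,X_n^\star$.
- Choose distinct pilot indices $\alpha=(k_0,\dots,k_d)$, and let $X(\alpha)$ be the matrix with columns $X_{k_j}-X_{k_0}$.
- Choose a product density $\tilde g=\tilde g_1\otimes\dots\otimes\tilde g_d$ and a vector $\tau$, and set
$$g_\alpha(x)=|\det X(\alpha)|^{-1}\,\tilde g\big(X(\alpha)^{-1}x+\tau\big).$$
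- Cut the $j$-th axis into $m_j$ intervals at the quantiles of $\tilde g_j$. This gives $m=m_1\cdots m_d$ cells, each of $g_\alpha$-measure $1/m$. If the cell $A$ contains $N_A$ points of the main sample, set
$$f_n(x)=\frac{N_A+1}{n/m+1}\,g_\alpha(x),\qquad x\in A.\tag{1.1}$$

We call any density (1.1) a *data-driven modified histogram*. Berlinet and Rouvière choose $\tau$ to match the coordinatewise medians of the transformed pilot sample and of $\tilde g$, and they select $\alpha$ by cross-validation. They prove consistency for fixed $d$ and $n_0$, provided that $D(f,g_\alpha)<\infty$.

One might hope that good tuning removes the curse of dimensionality for simple densities. A normal density is a product in every basis that is orthogonal for its Mahalanobis metric, so a single cell would suffice in such a basis. Moreover, there are about $n_0^{d+1}$ bases to choose from. We show that, for $C^d\le n,n_0\le e^{d^2}$, the best achievable error at a normal density nevertheless has the order
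$$d\,(n\,n_0^2)^{-2/d}.\tag{1.2}$$
The lower bound holds at each density for which the invariant of Definition 2.1 is finite, with a constant depending on that invariant.

Earlier work on the accuracy and tuning of modified histograms treats a fixed coordinate system; see Berlinet, Vajda and van der Meulen (1998) and Berlinet and Brunel (2004). Lower bounds at individual densities are classical for ordinary histograms (Devroye and Györfi, 1985), but they allow neither a free reference density nor free axes. The aim of making $X(\alpha)$ nearly orthogonal appears in Chakraborty and Chaudhuri (1998).

The closest result known to us in high dimension is due to Dong and Rudelson (2022). For vectors with i.i.d. symmetric subgaussian entries, they show that exponentially many are necessary and sufficient to contain a basis with bounded condition number. The threshold found here is superexponential. It needs no independence of the coordinates, and it accounts for the cells, which can compensate for a poor basis. A different cost of affine equivariance, in robust mean estimation, was found by Chen and Cherapanamjeri (2023).

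Section 2 proves the lower bound. Section 3 shows that cross-validation attains it for normal data. Section 4 examines the role of the tails.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\varphi_d$ is the standard normal density. We write $h$ for differential entropy and $I$ for mutual information. We use the Hellinger distance in the form $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le D$.

## 2 A lower bound at each density

**Definition 2.1** *Let $f$ have finite second moments, and let $f_0$ be an affine image of $f$ that is isotropic (zero mean and identity covariance). Put $\phi(r)=\operatorname{ess\,sup}_{|x|\ge r}f_0(x)$ and*
$$\kappa(f)=\frac1dD(f_0,\varphi_d),\qquad\lambda(f)=\frac1d\log\int\phi(|x|)\,dx,\qquad K(f)=\kappa(f)+\lambda(f).$$

These quantities are nonnegative and affine invariant. Here are three examples.

- A normal density has $K=0$.
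- If $f_0(x)\le L^de^{-|x|^2/L}$, then $K$ is bounded in terms of $L$ alone. This covers uniform densities on parallelepipeds.
- The symmetric Laplace law is that of $\sqrt W\,G$, with $G$ normal and $W$ an independent standard exponential variable. It has $\lambda=0$. Conditioning on $W$ gives $\kappa\le-\frac12\mathbf E\log W<0.3$.

Thus both families simulated by Berlinet and Rouvière have $K<0.3$ in every dimension.

**Theorem 2.1** *Let $d\ge3$, $K(f)<\infty$ and $n,n_0\le e^{d^2}$. With probability at least $1-2e^{-d^2}$, every data-driven modified histogram satisfies*
$$D(f,f_n)\ge e^{-C(1+K(f))}\,d\,(n\,n_0^2)^{-2/d}.$$
*In particular, $\alpha$, $\tilde g$, $\tau$ and $m_1,\dots,m_d$ may depend on all the data and on $f$.*

The proof bounds the measure of the set of bases in which $f$ is close to a modified histogram. We cannot locate this set for a general $f$. We can show, however, that its sections in suitable triangular coordinates have small diameter.

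### 2.1 Independence within cells

Let $V$ be an invertible matrix and $m\ge1$. Consider the densities $q$ that, in the coordinates $y=V^{-1}x$, have the form
$$w\big(Q_1(y_1),\dots,Q_d(y_d)\big)\prod_{j=1}^dg_j(y_j).\tag{2.1}$$
Here $w\ge0$, the $g_j$ are densities, $Q_j$ labels a partition of $\mathbb R$ into $m_j$ intervals, and $\prod m_j\le m$. Let $\Delta_m(f,V)$ be the infimum of $D(f,q)$ over these densities. The estimate (1.1) has this form with $V=X(\alpha)$.

Let $X\sim f$, $Y=V^{-1}X$ and $Y_{<j}=(Y_1,\dots,Y_{j-1})$. Information quantities are always computed with $V$ fixed.

**Lemma 2.1** *Every $q$ of the form (2.1) satisfies*
$$D(f,q)\ge\sum_{j=2}^dI\big(Y_j;Y_{<j}\mid Q_j(Y_j)\big).$$

**Proof.** Apply the chain rule for $D$ to the sequence $Q_1(Y_1),Y_1,Q_2(Y_2),Y_2,\dots$, and discard the terms belonging to the labels. Under $q$, the law of $Y_j$ given $Q_j(Y_j)$ and $Y_{<j}$ is the normalized restriction of $g_j$ to an interval, so it does not depend on $Y_{<j}$. The least conditional divergence from a kernel with this property is the conditional mutual information. ■

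The next lemma says that approximate independence within cells cannot survive a shear. It is a quantitative statement in the spirit of the Darmois–Skitovich theorem (see Kagan, Linnik and Rao, 1973).

**Lemma 2.2** *Let $(T,U)$ have a density and finite second moments, with $\operatorname{Var}U=1$. Suppose that, for some $\kappa\ge0$,*
$$h(T)\ge\tfrac12\log(2\pi e)-\kappa,\qquad\mathbf P(T\in A)\le\tfrac12\ \text{ whenever }\operatorname{Leb}(A)\le\tfrac12e^{-2\kappa}.\tag{2.2}$$
*Let $S$ be a function of $T$ taking at most $2m$ values, and let $\eta>0$. If $I(T;U\mid S)\le\eta^2$ and $I(T;U-\theta T\mid S)\le\eta^2$, then*
$$|\theta|\le256\,m\,e^{2\kappa}\,\eta\,e^{\eta^2}.$$

**Proof.** Assume $\theta\ne0$. Since $h(T\mid U-\theta T)\le h(U/\theta)\le\frac12\log(2\pi e/\theta^2)$, we have
$$\eta^2\ge I(T;U-\theta T)-\log(2m)\ge\log|\theta|-\kappa-\log(2m).$$
This proves the claim when $\eta>1/8$.

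Now let $\eta\le1/8$. Let $a_t$ be the square root of the density of $U$ given $T=t$, and let $\sigma_t^2$ be the conditional variance. For each value $s$ of $S$, draw $t_s$ from the law of $T$ given $S=s$, independently of $T$. Put $T'=t_S$, so that $T$ and $T'$ are i.i.d. given $S$.

The inequality $H^2\le D$ shows that the mean conditional variance of the $L_2$-valued variable $a_T$, given $S$, is at most $\eta^2$. The same holds for $a_T(\cdot+\theta T)$. Hence
$$\mathbf E\|a_T-a_{T'}\|_2^2\le2\eta^2,\qquad\mathbf E\|a_T(\cdot+\theta T)-a_{T'}(\cdot+\theta T')\|_2^2\le2\eta^2 .$$
By translation invariance and the triangle inequality,
$$\mathbf E\big\|a_T\big(\cdot+\theta(T-T')\big)-a_T\big\|_2^2\le8\eta^2.\tag{2.3}$$

Let a density $p$ have variance $\sigma^2$, let $p'$ be its translate by $z$, and let $x_0$ be the midpoint of their means. The Cauchy–Schwarz inequality gives
$$z^2=\Big(\int(x-x_0)(p-p')\,dx\Big)^2\le H^2(p,p')\,(4\sigma^2+z^2).\tag{2.4}$$

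Put $r=e^{-2\kappa}/(8m)$. The intervals $[t_s-r,t_s+r]$ have total length at most $e^{-2\kappa}/2$, so $\mathbf P(|T-T'|\le r)\le1/2$. Also $\mathbf P(\sigma_T^2>4)\le1/4$. Therefore (2.3) and (2.4) yield
$$\frac14\cdot\frac{\theta^2r^2}{16+\theta^2r^2}\le8\eta^2 .$$
Since $32\eta^2\le1/2$, we obtain $|\theta|r\le32\eta$. ■

### 2.2 Random axes

In this subsection $d\ge2$, $f$ is isotropic, $\kappa=\kappa(f)<\infty$ and $p=d(d-1)/2$. The columns of $V$ are independent, with uniformly distributed directions. Define
$$e_j(k)=\inf_QI\big(Y_j;Y_{<j}\mid Q(Y_j)\big),$$
where $Q$ runs over partitions into at most $k$ intervals.

The information is a Borel function of $V$ and the cut points. The sets $\{e_j(k)<t\}$ are therefore analytic, hence measurable for the completed law. Events involving $\Delta_m$ will be covered by countable combinations of such sets, and their probabilities may be read as outer probabilities.

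**Lemma 2.3** *For positive integers $m_j$ and positive numbers $\eta_j$,*
$$\mathbf P\big\{e_j(m_j)<\eta_j^2\text{ for }2\le j\le d\big\}\le(512\,e^{4\kappa})^p\prod_{j=2}^d\big(m_j\eta_je^{\eta_j^2}\big)^{j-1}.$$

**Proof.** Rescaling the columns does not change the $e_j$, so we may take $V$ standard Gaussian. By the Bartlett decomposition (Muirhead, 1982), a further rescaling turns $V$ into $OB$, where $O$ is orthogonal and $B$ is upper triangular with unit diagonal. Let $b_j\in\mathbb R^{j-1}$ be the part of the $j$-th column of $B$ above the diagonal. Then $O,b_2,\dots,b_d$ are independent, and $b_j$ has density
$$c_j\,\beta(b)^{-d},\qquad\beta(b)=(1+|b|^2)^{1/2}.$$
Let $\omega_{j-1}$ be the volume of the unit ball of $\mathbb R^{j-1}$. Integrating the density over this ball shows that $c_j\omega_{j-1}\le2^{d/2}$.

Fix $O$ and put $Z=O^tX=BY$. The numbers $\kappa_j=\frac12\log(2\pi e)-h(Z_j\mid Z_{>j})$ are nonnegative and have sum $d\kappa$.

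Now fix also $b_{j+1},\dots,b_d$. By back substitution, $Y_j,\dots,Y_d$ do not depend on $b_2,\dots,b_j$, and $Y_j-Z_j$ is a linear function of $Z_{>j}$.

The variable $T=Y_j$ satisfies (2.2) with $\kappa_j$. The entropy condition follows by conditioning on $Z_{>j}$. For the other condition, replace $Z_j$ by an independent standard normal variable. The divergence of the true law of $Z_{\ge j}$ from the new law is $\kappa_j$. Under the new law, $\{T\in A\}$ has probability at most $e^{-2\kappa_j}/4$. Data processing then gives
$$\mathbf P(T\in A)\,(2\kappa_j+\log4)\le\kappa_j+\log2 .$$

Split $B$ into blocks after index $j-1$. The vector $Y_{<j}$ carries the same information as
$$W(b_j)=B_{11}Y_{<j}=Z_{<j}-B_{12}B_{22}^{-1}Z_{\ge j}.$$
This vector does not depend on $b_2,\dots,b_{j-1}$, so neither does $e_j$. It satisfies
$$W(b')=W(b)-(b'-b)\,T .$$
Its covariance is $\Gamma(b_j)=I+MM^t$, where $M=B_{12}B_{22}^{-1}$. Since $\det B_{22}=1$, Hadamard's inequality gives
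$$\det\Gamma(b_j)=\det(I+M^tM)=\det\big(B_{22}^tB_{22}+B_{12}^tB_{12}\big)\le\prod_{i\ge j}\beta(b_i)^2.\tag{2.5}$$

Let $G_j$ be the set of $b_j$ for which $e_j(m_j)<\eta_j^2$, and take $b,b'\in G_j$. Let $S$ be the common refinement of two partitions witnessing these inequalities. It has at most $2m_j$ cells, and refining does not increase the conditional information. Apply Lemma 2.2 to every linear form $U$ in $W(b)$ with variance one. We obtain
$$\big|\Gamma(b)^{-1/2}(b'-b)\big|\le\delta_j:=256\,m_je^{2\kappa_j}\eta_je^{\eta_j^2}.$$
Together with (2.5), this shows that for every $b\in G_j$,
$$\operatorname{Leb}(G_j)\le\omega_{j-1}\,\delta_j^{j-1}\,\beta(b)\prod_{i>j}\beta(b_i).$$
Consequently
$$\int_{G_j}\frac{c_j\,db_j}{\beta(b_j)\cdots\beta(b_d)}\le2^{d/2}\delta_j^{j-1}.\tag{2.6}$$

The joint density of $b_2,\dots,b_d$ is at most the product of the integrands in (2.6), because $\beta(b_i)\ge1$ occurs only $i-1$ times in that product. Integrate over $b_2$, then over $b_3$, and so on. Given $O$, the probability is at most $2^p\prod\delta_j^{j-1}$. Finally, $\sum2\kappa_j(j-1)\le4\kappa p$. ■

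**Proposition 2.1** *For all $m\ge1$ and $\varepsilon>0$,*
$$\mathbf P\{\Delta_m(f,V)<\varepsilon\}\le\big(Ce^{8\kappa}m^{2/d}\varepsilon/d\big)^{d(d-1)/4}.$$

**Proof.** We may assume $\varepsilon\le d$. Suppose that some $q$ of the form (2.1) has $D(f,q)<\varepsilon$. At the cost of a factor $d!$, assume $m_1\ge\dots\ge m_d$.

Put $a_j=\lceil\log_2m_j\rceil$ and $s_j=a_j-a_{j+1}\ge0$ for $j<d$. Add to all the $a_j$ the largest common integer that preserves the inequality $\sum a_j\le\log_2m+d$. Then $(a_j)$ is determined by $(s_j)$, and Lemma 2.1 gives $\sum e_j(2^{a_j})<\varepsilon$. Moreover,
$$\sum_j(j-1)a_j=\sum_{i<j}\Big(\frac{a_i+a_j}2-\frac{a_i-a_j}2\Big)\le\frac{d-1}2\sum_ja_j-\frac12\sum_js_j .$$
Hence $\prod2^{a_j(j-1)}\le(2m^{1/d})^p\,2^{-\sum s_j/2}$. The sum of the last factor over all $(s_j)$ is at most $4^d$.

There are positive integers $k_2,\dots,k_d$, with sum at most $2d$, such that $e_j(2^{a_j})<\eta_j^2:=k_j\varepsilon/d$. There are at most $4^d$ such sequences. For each of them,
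$$\prod_j\big(\eta_je^{\eta_j^2}\big)^{j-1}\le(\varepsilon/d)^{p/2}\prod_je^{2k_j(j-1)}\le(\varepsilon/d)^{p/2}e^{8p}.$$
Sum the bound of Lemma 2.3 over all these choices, and use $d!\,16^d\le C^p$. ■

### 2.3 Axes drawn from the sample

The columns of $X(\alpha)$ share an origin, which may be chosen far from the centre of the data. We remove its effect by projecting along one column.

**Proposition 2.2** *Let $d\ge3$, $K(f)<\infty$ and $m\ge1$. With probability at least $1-e^{-d^2}$,*
$$\min_\alpha\Delta_m\big(f,X(\alpha)\big)\ge e^{-C(1+K(f))}\,d\;m^{-\frac2{d-1}}\;n_0^{-\frac{4(d+1)}{(d-1)(d-2)}}.$$

**Proof.** By affine invariance we may take $f$ isotropic. Fix $\alpha$ and call its points $X_0,\dots,X_d$. For $1\le i\le d$, let $E_i$ be the event that $X_i$ has the smallest norm among $X_1,\dots,X_d$.

Condition on $X_0$ and $X_i$, and let $P$ be the orthogonal projection onto $(X_i-X_0)^\perp$. The variables $Y_j$, $j\ne i$, are the coordinates of $PX$ in the basis $V'$ formed by the vectors
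$$P(X_j-X_0)=Pz_j,\qquad z_j=X_j-X_i .$$
Integrating out one coordinate preserves the form (2.1). Hence $\Delta_m(f,X(\alpha))\ge\Delta_m(f',V')$, where $f'$ is the density of $PX$. This density is isotropic in dimension $d-1$, and $\kappa(f')\le\frac32\kappa(f)$.

On $E_i$ we have $|X_j|\ge|z_j|/2$. The conditional density of $(z_j)_{j\ne i}$, restricted to $E_i$, is therefore at most $\prod\phi(|z_j|/2)$. This is $(2e^{\lambda(f)})^{d(d-1)}$ times the density of independent rotation invariant vectors, whose projections have uniform directions. Proposition 2.1 in dimension $d-1$ and a union bound over $i$ and $\alpha$ give
$$\mathbf P\Big\{\min_\alpha\Delta_m<\varepsilon\Big\}\le d\,n_0^{d+1}\big(2e^{\lambda(f)}\big)^{d(d-1)}\Big(Ce^{12\kappa(f)}m^{\frac2{d-1}}\frac\varepsilon d\Big)^{(d-1)(d-2)/4}.$$
Since $(d-1)(d-2)/4\ge d^2/18$, the claim follows. ■

It remains to show that using far more than $n$ cells does not help.

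**Lemma 2.4** *For $0<t\le1$, the estimate (1.1) satisfies*
$$t\,D(f,g_\alpha)\le2D(f,f_n)+2n(n+1)^t/m .$$

**Proof.** The ratio $f_n/g_\alpha$ is at most $1$ on empty cells and at most $n+1$ on the others. The nonempty cells have total $f_n$-measure at most $2n/m$. The variational inequality for $D$ gives
$$t\int f\log\frac{f_n}{g_\alpha}\le D(f,f_n)+\log\int f_n\Big(\frac{f_n}{g_\alpha}\Big)^t\le D(f,f_n)+\frac{2n(n+1)^t}m .$$
Add $tD(f,f_n)$ to both sides. ■

**Proof of Theorem 2.1.** The exponent of $n_0$ in Proposition 2.2 is $-4/d+O(d^{-2})$, and $n_0\le e^{d^2}$. The bound in that proposition is therefore at least $\varepsilon_1m^{-2/(d-1)}$, where
$$\varepsilon_1=e^{-C_1(1+K(f))}\,d\,n_0^{-4/d}$$
and $C_1$ is an absolute constant. Put $t=n^{-2/d}$ and $M=8ne^d/(t\varepsilon_1)$. Apply the proposition twice, with $1$ cell and with $M$ cells.

Suppose that $m>M$. We have $D(f,g_\alpha)\ge\varepsilon_1$, and $(n+1)^t\le2e^d$ because $t\log n\le d$. Lemma 2.4 gives $D(f,f_n)\ge t\varepsilon_1/4$.

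Suppose that $m\le M$. Then $D(f,f_n)\ge\varepsilon_1M^{-2/(d-1)}$. Since $M\le8n\,e^{7d+C_1(1+K(f))}$ and $n\le e^{d^2}$, this is at least $e^{-C(1+K(f))}\,t\varepsilon_1$. ■

## 3 Cross-validation attains the bound

Put $k=\lfloor e^{-7}n^{1/d}\rfloor$. Let $J_1,\dots,J_k$ be the consecutive intervals of measure $1/k$ for the density $e^{-|y|}/2$. Define
$$\gamma(y)=\frac{\varphi_1(y)}{k\int_{J_l}\varphi_1}\quad(y\in J_l),\qquad\tilde g_j(y)=\sqrt d\,\gamma(\sqrt d\,y),\qquad m_j=k.\tag{3.1}$$
The quantile intervals of $\gamma$ are the $J_l$, and its median is zero. These choices depend only on $n$ and $d$.

The rest of the procedure is that of Berlinet and Rouvière. The $j$-th coordinate of $-\tau$ is the order statistic of rank $\lfloor n_0/2\rfloor$ among the $j$-th coordinates of the points $X(\alpha)^{-1}X_i$. Write $f_n^\alpha$ for the resulting estimate. The index $\hat\alpha$ minimizes
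$$CV(\alpha)=-\frac1n\sum_{i=1}^n\log\Big[\frac{\frac n{n-1}(N_{A_i}-1)+1}{n/m+1}\,g_\alpha(X_i^\star)\Big],$$
where $A_i$ is the cell containing $X_i^\star$.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. If $f$ is normal and $C_0^d\le n,n_0\le e^{d^2}$, then with probability at least $1-Ce^{-d}$,*
$$D(f,f_n^{\hat\alpha})\le C\,d\,(n\,n_0^2)^{-2/d}.$$

We keep these hypotheses until the theorem is proved. They force $d\ge\log C_0$, so we may assume that $d$ is large. The procedure is affine equivariant, so we take $f=\varphi_d$. Put
$$\delta=n_0^{-2/d},\qquad\varepsilon=d\,(nn_0^2)^{-2/d}.$$

**Lemma 3.1** *With probability at least $1-2e^{-d}$, there is an $\alpha_0$ such that $R=X(\alpha_0)^tX(\alpha_0)/d$ satisfies $\|R-I\|_{op}\le\min(1/2,C\delta)$.*

**Proof.** We use the second moment method with a weighted count. Take $X_1$ as the origin. With probability at least $1-e^{-d}$ we have $|X_1|^2\le5d$. Condition on such a value, and let $\mu$ be the law of $X_2-X_1$.

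Put $\zeta=C_1n_0^{-2/(d+1)}$, with $C_1$ to be chosen below. Let $E$ be a symmetric matrix whose entries on and above the diagonal are independent and uniform on $[-\zeta/\sqrt d,\zeta/\sqrt d]$. For an absolute constant $C_2$, the event $\|E\|_{op}\le C_2\zeta$ has probability $a\ge1/2$ (Vershynin, 2018, Section 4.4). If $C_0$ is large enough in terms of $C_1$, then $C_2\zeta\le1/2$.

Let $\pi$ be the law of $\sqrt d\,O(I+E)^{1/2}$ restricted to this event, where $O$ is an independent Haar orthogonal matrix. The measure $\pi$ has mass $a$ and is invariant under permutations of the columns. Let $\pi_r$ be its marginal on $r$ columns.

Both $\pi_r$ and the standard Gaussian law are invariant under rotations on the left. Their density ratio is thus the ratio of the densities of $W$, the Gram matrix divided by $d$. Under $\pi_r$, this density is at most $(\sqrt d/\zeta)^{r(r+1)/2}$ and is supported on $\|W-I\|_{op}\le1/2$. On that set, the Wishart density satisfies
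$$\frac{(d/2)^{dr/2}(\det W)^{(d-r-1)/2}e^{-d\operatorname{tr}W/2}}{\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma\big(\frac{d-i}2\big)}\ge e^{-Cdr}d^{\,r(r-1)/4},$$
because $\Gamma(\frac{d-i}2)\le2d^{(d-i)/2}$. In addition, $\varphi_d(v)\le e^{Cd}\varphi_d(v+X_1)$ when $|v|^2\le2d$. Hence
$$\ell_r:=\frac{d\pi_r}{d\mu^{\otimes r}}\le\Lambda^r,\qquad\Lambda=e^{Cd}\zeta^{-(d+1)/2}.$$

Let $U$ be the average of $\ell_d$ over all $d$-subsets of $\{X_i-X_1:2\le i\le n_0\}$. Then $\mathbf EU=a$. Two independent random $d$-subsets share exactly $r$ elements with probability at most $(2d^2/n_0)^r$. For such a pair, the product of the two terms has expectation $\int\ell_r^2\,d\mu^{\otimes r}\le\Lambda^r$. Therefore
$$\operatorname{Var}U\le\sum_{r\ge1}\big(2d^2\Lambda/n_0\big)^r=\sum_{r\ge1}\big(2d^2e^{Cd}C_1^{-(d+1)/2}\big)^r\le e^{-d}/4$$
when $C_1$ is large. By Chebyshev's inequality, $U>0$ with probability at least $1-e^{-d}$. In that case some subset satisfies $\|R-I\|_{op}\le C_2\zeta$. Finally, $\zeta\le C\delta$ because $n_0\le e^{d^2}$. ■

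For a cell $A$, write $p_A=\int_Af$. Define $\bar f_\alpha=m\,p_A\,g_\alpha$ on $A$, and let $\mathcal B_\alpha=D(f,\bar f_\alpha)$ be the bias.

**Lemma 3.2** *With probability at least $1-3e^{-d}$, we have $\mathcal B_{\alpha_0}\le C\varepsilon$.*

**Proof.** With probability at least $1-e^{-d}$, the empirical pilot measure of every half-space is within $C\sqrt{d/n_0}\le C\delta$ of its probability. This follows from the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3) and the bounded differences inequality. Work on this event and on that of Lemma 3.1.

Given the pilot sample, $Y=\sqrt d\,(X(\alpha_0)^{-1}X+\tau)$ has law $N(\nu,R^{-1})$. The half-space bound controls the empirical medians, so $|\nu_j|\le C\delta$ for all $j$. In these coordinates the cells are products of the intervals $J_l$, and $\bar f_{\alpha_0}$ is proportional to $\varphi_d$ on each cell.

The normalized restriction of $\varphi_1$ to an interval of length $\ell$ satisfies a logarithmic Sobolev inequality with constant $C\min(1,\ell^2)$. For $\ell\ge1$ this is the Bakry–Émery criterion. For $\ell<1$, multiply the density by $e^{-(y-y_0)^2/(2\ell^2)}$, where $y_0$ is the midpoint. Apply the criterion, and then remove this bounded factor by the Holley–Stroock lemma (see Bakry, Gentil and Ledoux, 2014, Chapter 5).

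Let $s(y)$ be the minimum of $1$ and the length of the interval containing $y$. Tensorizing in each cell and averaging over cells gives
$$\mathcal B_{\alpha_0}\le C\sum_j\mathbf E\big[s(Y_j)^2\xi_j^2\big],\qquad\xi=\nabla\log\frac{f_Y}{\varphi_d}(Y)=\nu+(I-R)(Y-\nu).$$
The definition of the $J_l$ gives $s(y)\le2e^{|y|+1}/k$, so $\mathbf Es(Y_j)^4\le C/k^4$. Each $\xi_j$ is normal with $\mathbf E\xi_j^2\le C\delta^2$. By the Cauchy–Schwarz inequality, $\mathcal B_{\alpha_0}\le Cd\delta^2/k^2\le C\varepsilon$. ■

**Proof of Theorem 3.1.** Condition on a pilot sample for which Lemma 3.2 holds. There are at most $e^{2d^3}$ values of $\alpha$. For large $C_0$,
$$\varepsilon\le d,\qquad m/n\le e^{-7d}\le e^{-d}\varepsilon,\qquad n\varepsilon^2\ge n^{1-4/d}e^{-8d}\ge e^{2d}.\tag{3.2}$$

*Cell counts.* Put $\hat p_A=N_A/n$ and $\tilde p_A=(N_A+1)/(n+m)$. The method of types gives $\mathbf P\{D(\hat p,p)>x\}\le(n+1)^me^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). With probability at least $1-e^{-d^3}$, we therefore have, for all $\alpha$,
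$$D(\hat p,p)\le\frac{m\log(n+1)+3d^3}n\le Cd^3e^{-d}\varepsilon .$$
We use the inequality $D(p,\tilde p)\le(2+\log\max_A(p_A/\tilde p_A))\,H^2(p,\tilde p)$ (Birgé and Massart, 1998, Lemma 5). Here $p_A/\tilde p_A\le2n$ and $H^2(p,\tilde p)\le2D(\hat p,p)+4m/n$. Hence
$$D(f,f_n^\alpha)=\mathcal B_\alpha+D(p,\tilde p)\le\mathcal B_\alpha+C\varepsilon.\tag{3.3}$$
Let $\bar Z_\alpha$ be the average of $\log(f/\bar f_\alpha)$ over the main sample. For a nonempty cell, the numerator in $CV$ lies between $N_A$ and $nN_A/(n-1)$. It follows that
$$\Big|CV(\alpha)+\frac1n\sum_i\log f(X_i^\star)-\bar Z_\alpha\Big|\le D(\hat p,p)+\frac{Cm}n\le C\varepsilon.\tag{3.4}$$

*Likelihood ratios.* Fix $\alpha$, and write $\mathcal B=\mathcal B_\alpha$ and $Z=\log(f/\bar f_\alpha)(X)$. Then $\mathbf EZ=\mathcal B$ and $\mathbf Ee^{-Z}=1$, so $\mathbf E|Z|\le\mathcal B+2$. If $A$ is the cell containing $X$, then
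$$Z=P_2(X)+\log\gamma_A-\log p_A,$$
where $P_2$ is a polynomial of degree at most two and $\gamma_A$ is a product of $d$ numbers $\int_{J_l}\varphi_1$.

Each of these numbers is at least $\varphi_1(1+\log k)/k$, and $k\le e^d$. Thus $|\log\gamma_A|\le Cd^3$. Also $\mathbf E\log^2p_A\le C\log^2(em)\le Cd^4$. The $L_1$ and $L_2$ norms of Gaussian quadratic polynomials are equivalent up to an absolute constant. We conclude that $\mathbf EZ^2\le C(\mathcal B+d^3)^2$.

For $0<t\le1/2$, Taylor's formula and $\mathbf Ee^{-Z}=1$ now give
$$\mathbf Ee^{-tZ}\le1-t\mathcal B+\tfrac12t^2\,\mathbf E\big[Z^2\max(1,e^{-Z/2})\big]\le1-t\mathcal B+Ct^2(\mathcal B+d^3)^2 .$$
Take $t=c\mathcal B/(\mathcal B+d^3)^2$. If $\mathcal B\ge\varepsilon$, Chernoff's bound and (3.2) give
$$\mathbf P\{\bar Z_\alpha\le\mathcal B/2\}\le\exp(-cn\varepsilon^2/d^6)\le e^{-3d^3}.$$
So $\mathcal B_\alpha\le\max(\varepsilon,2\bar Z_\alpha)$ for all $\alpha$, with probability at least $1-e^{-d^3}$.

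By Chebyshev's inequality and (3.2), $\bar Z_{\alpha_0}\le C\varepsilon$ with probability at least $1-e^{-d}$. Then (3.4) gives $\bar Z_{\hat\alpha}\le C\varepsilon$, and hence $\mathcal B_{\hat\alpha}\le C\varepsilon$. Inequality (3.3) completes the proof. ■

Theorems 2.1 and 3.1 immediately give the required sample size.

**Corollary 3.1** *Let $d$ exceed an absolute constant, and let $e^{-d}\le\epsilon\le1$. Each of the following statements holds with probability at least $1-Ce^{-d}$.*

*(i) If $K(f)<\infty$ and $n+n_0\le\big(e^{-C(1+K(f))}d/\epsilon\big)^{d/6}$, then every data-driven modified histogram has $D(f,f_n)>\epsilon$.*

*(ii) If $f$ is normal and $n=n_0=\lceil(Cd/\epsilon)^{d/6}\rceil$, then $D(f,f_n^{\hat\alpha})\le\epsilon$.*

## 4 Influence of the tails

The term $\lambda(f)$ cannot be dropped from Theorem 2.1. When the components are independent and their tails are heavy enough, extreme observations point along the correct axes.

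**Proposition 4.1** *Let $f(x)=\prod_je^{-\psi(x_j)}$, where $e^{-\psi}$ is an even density with variance one, $\psi\in C^2$ and $|\psi''|\le L$. Let $M\ge32d$ and $p_M=\int_M^\infty e^{-\psi}$. With probability at least $1-(d+1)e^{-3n_0p_M/4}$, some data-driven modified histogram with one cell satisfies*
$$D(f,f_n)\le C(1+L)\,d^2/M^2 .$$

**Proof.** By Markov's inequality and independence, the following points exist with the stated probability. One pilot point has norm at most $2\sqrt d$. For each $j$, another has its $j$-th coordinate at least $M$, while its remaining coordinates have norm at most $2\sqrt d$.

Take these points for $\alpha$. After rescaling its columns, $X(\alpha)$ becomes $I+E$ with $\|E\|_{HS}\le8d/M$. Write $(I+E)^{-1}=I+F$, so that $\|F\|_{HS}\le16d/M\le1/2$.

For a suitable product $\tilde g$ and $m=1$, the estimate is $f_n(x)=\det(I+F)\,f(x+Fx)$. Integration by parts gives $\int\psi'(x_j)x_if(x)\,dx=\mathbf 1_{\{i=j\}}$. Taylor's formula then yields
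$$D(f,f_n)\le\operatorname{tr}F+\frac L2\|F\|_{HS}^2-\log\det(I+F)\le\Big(1+\frac L2\Big)\|F\|_{HS}^2 .\qquad■$$

For Student components with three degrees of freedom, a fixed accuracy is thus attainable with $n_0=O(d^3\log d)$. For logistic components, it is attainable with $n_0=e^{O(d)}$. In both cases $\kappa(f)$ does not depend on $d$.

The logistic example is log-concave. The next theorem shows that no log-concave density reaches a small fixed error with a subexponential sample.

**Theorem 4.1** *Let $d$ exceed an absolute constant, let $f$ be log-concave, and let $n,n_0\le2^{d/8}$. With probability at least $1-2e^{-\sqrt d}$, every data-driven modified histogram satisfies*
$$D(f,f_n)\ge\frac{c\,d^2}{d+\log^2n_0}\ge c .$$

**Proof.** Take $f$ isotropic. We use three known results.

- An isotropic log-concave density on $\mathbb R^k$ is bounded by $C^k$ (Klartag and Lehec, 2024).
- For $s\ge\sqrt d$, we have $\mathbf P(|X|\ge Cs)\le e^{-s}$ (Paouris, 2006).
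- The unit ball of the nuclear norm $\|\cdot\|_*$ on $k\times k$ matrices has volume at most $(Ck^{-3/2})^{k^2}$ (Saint-Raymond, 1984).

Put $s=\sqrt d+\log n_0$ and $k=\lfloor d/4\rfloor$. With probability at least $1-e^{-\sqrt d}$, all pilot points have norm at most $Cs$.

We first note that a log-concave pair $(T,U)$ with correlation $\rho$ satisfies
$$I(T;U)\ge-c\log(1-\rho^2).\tag{4.1}$$
To see this, standardize both variables. Their fourth moments are bounded. The Cauchy–Schwarz inequality therefore bounds $\rho^2$ by $CH^2\le C\,I(T;U)$, where $H$ compares the joint law with the product of its marginals. For $|\rho|$ near $1$, use instead
$$I(T;U)\ge h(T)-h(T-\rho U)\ge-C-\tfrac12\log(1-\rho^2).$$

Suppose that $m\le2^{d/2}$. Then at least $d/2$ axes have $m_j=1$. Choose disjoint sets $S_1$ and $S_2$ of $k$ such axes, and list them first. Let $\Gamma$ be the covariance of the corresponding coordinates of $Y=X(\alpha)^{-1}X$, with diagonal blocks $\Gamma_1$ and $\Gamma_2$. Apply (4.1) to each of these coordinates and its best linear predictor from the preceding ones. Lemma 2.1 and Hadamard's inequality give
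$$D(f,f_n)\ge c\log\frac{\prod_j\Gamma_{jj}}{\det\Gamma}\ge c\log\frac{\det\Gamma_1\det\Gamma_2}{\det\Gamma}.$$

Let $V_i$ consist of the columns of $X(\alpha)$ indexed by $S_i$. Let $W_i$ be its projection onto the orthogonal complement of the columns outside $S_1\cup S_2$. Let $P_i$ be the orthogonal projection onto the range of $W_i$.

By the Schur complement formula, $\Gamma^{-1}$ is the Gram matrix of $(W_1,W_2)$. By Jacobi's identity, the last ratio of determinants is unchanged when $\Gamma$ is replaced by $\Gamma^{-1}$. It therefore equals $\prod_l(1-\cos^2\theta_l)^{-1}$, where the $\theta_l$ are the principal angles between the two ranges. Thus $D(f,f_n)\ge c\|P_1P_2\|_{HS}^2$, and
$$\|P_1V_2\|_*=\|P_1P_2W_2\|_*\le\|P_1P_2\|_{HS}\|W_2\|_{HS}\le Cs\sqrt{k\,D(f,f_n)}.\tag{4.2}$$

Fix $\alpha$, $S_1$ and $S_2$, and condition on the origin and the points outside $S_2$. This determines $P_1$. The columns of $P_1V_2$ are then independent, with densities at most $C^k$ on the range of $P_1$. Hence
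$$\mathbf P\{\|P_1V_2\|_*\le c_1k^{3/2}\}\le(Cc_1)^{k^2}\le e^{-2d^2}$$
for a small absolute constant $c_1$. There are at most $n_0^{d+1}3^d\le e^{d^2}$ choices of $(\alpha,S_1,S_2)$. Outside an event of probability $e^{-d^2}$, (4.2) therefore gives $D(f,f_n)\ge ck^2/s^2$ for every estimate with $m\le2^{d/2}$.

In particular, this bound applies to every $g_\alpha$. If $m>2^{d/2}$, Lemma 2.4 with $t=1$ gives $2D(f,f_n)\ge ck^2/s^2-4\cdot2^{-d/4}$. This suffices for large $d$, since $s\le d$. ■

## 5 Concluding Remarks

1) For normal data and $C_0^d\le n,n_0\le e^{d^2}$, no rule for choosing $\alpha$, $\tilde g$, $\tau$ or the $m_j$ improves on cross-validation with (3.1) by more than a constant factor. For a given total $n+n_0$, the expression (1.2) is smallest when two thirds of the observations are spent on choosing the axes.

2) The obstacle comes from using differences of observations as axes, and equivariance can be kept without it. Orthonormalize the columns of $X(\alpha)$ in the Mahalanobis metric of the pilot covariance $\hat\Sigma$. The resulting axes are still affine equivariant. With a standard normal reference centred at the pilot mean and a single cell, the estimate is the fitted normal density, which reaches a fixed accuracy on normal data with $O(d^2)$ observations.

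3) In dimensions 8 and 10, Berlinet and Rouvière replaced $X(\alpha)$ by $\hat\Sigma^{1/2}$ to save computing time. Our lower bounds do not apply to that variant. They show that, for large $d$, some such change is needed even with unlimited computing time. Our constants have not been optimized, so the bounds describe growth with $d$ and give no useful numerical values in small dimensions.
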